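# THE EXACT RATE OF CONVERGENCE OF GRADIENT RELAXATION METHODS FOR PSEUDOCONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

UDC 519.853

Consider the problem
$$\min_{x\in D} f(x), \tag{1}$$
in which $D\subset\mathbb R^n$ is closed and convex, and $f$ is continuously differentiable and pseudoconvex on $\mathbb R^n$. The gradient of $f$ is denoted by $g$, so pseudoconvexity means that $\langle g(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$. Along a sequence $\{x_k\}$ we write $f_k=f(x_k)$ and $g_k=g(x_k)$.

**Definition 1** (cf. [3]). *Condition A* with constant $\varkappa>0$ holds on $\mathbb R^n$ if $f(x)-\varkappa\|x\|^2$ is concave, or equivalently
$$f(y)\le f(x)+\langle g(x),y-x\rangle+\varkappa\|y-x\|^2\quad\forall x,y\in\mathbb R^n. \tag{2}$$

Every function with a $2\varkappa$-Lipschitz gradient has this property. Gabidullina [3] studied the following method.

**Algorithm.** Fix $x_0\in D$, $\lambda\in(0,1)$, $\varepsilon_0>0$, and $\sigma\in(0,1]$.

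0. Let $\delta_k=-\min_{x\in D}\big(\langle g_k,x-x_k\rangle+\varepsilon_k\|x-x_k\|^2\big)$. Take any $s_k\in D-x_k$ with
$$\langle g_k,s_k\rangle+\varepsilon_k\|s_k\|^2\le-\sigma\delta_k. \tag{3}$$

1. Put $x_{k+1}=x_k+\lambda_ks_k$, where $\lambda_k$ is the first of the numbers $t=\lambda,\lambda^2,\dots$ to pass the test
$$f_k-f(x_k+ts_k)\ge-t(1-\lambda)\langle g_k,s_k\rangle \tag{4}$$
or, in a second version, the weaker test
$$f_k-f(x_k+ts_k)\ge t(1-\lambda)\varepsilon_k\|s_k\|^2. \tag{5}$$

2. Put $\varepsilon_{k+1}=\varepsilon_k\lambda/\lambda_k$ in the adaptive version, and $\varepsilon_{k+1}=\varepsilon_0$ in the nonadaptive one.

Our results cover all these versions. For $\sigma=1$ this is the gradient projection method with backtracking, and if also $D=\mathbb R^n$ it is ordinary gradient descent.

**Definition 2.** The *residual* at $x_k$ is $r_k=2\sqrt{\varepsilon_k\delta_k}$. The best residual after $N$ steps is $r_N^*=\min_{k\le N}r_k$.

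The residual vanishes exactly at solutions of (1). Always $r_k\le\|g_k\|$, with equality when $D=\mathbb R^n$.

The estimate $f_k-\min_Df=O(1/k)$ is proved in [3] under the hypothesis $\|g(x)\|\ge\theta>0$ on $D$, which excludes every problem with an interior solution. Without it there is no uniform rate for the values, since even a function of one variable can be almost flat near $x_0$. The question that remains is how fast the residual decreases.

For gradient descent the answer is $N^{-1}$ on smooth convex functions [9] and $N^{-1/2}$ on general smooth functions [2]. See [12] for exact constants and [15] for inexact directions in the convex case. For quasiconvex functions, convergence of the iterates was proved in [6]. The length bounds for the gradient flow in [4, 8] grow at least exponentially with $n$. To our knowledge, no dimension-free rate better than the general nonconvex one was known for these methods on pseudoconvex functions.

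We prove that the worst-case order of $r_N^*$, uniformly in the dimension, is exactly
$$N^{-3/4}+\sqrt{1-\sigma}\;N^{-1/2}.$$
Thus gradient descent on smooth pseudoconvex functions has an exponent of its own, $3/4$. Any fixed inexactness in Step 0 removes the whole gain over the nonconvex case, whereas under the hypotheses of [3] it changes only a constant. For $\sigma=1$ we also determine which decay profiles of the residual can occur. The lower bounds come from an interpolation theorem for pseudoconvex functions with Lipschitz gradient.

Put $\tau=\sqrt{1-\sigma}$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\lambda$, $\varepsilon_0/\varkappa$, and a positive lower bound for $\sigma$. Dividing $f$ and $\varepsilon_0$ by $\varkappa$ does not change the iterates, so the upper bounds need only be proved for $\varkappa=1$.

**Lemma 1.** *Let* (2) *hold with $\varkappa=1$. Then*
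$$f_k-f_{k+1}\ge c\,r_k^2, \tag{6}$$
*and for every $z\in D$ with $\langle g_k,x_k-z\rangle\ge0$,*
$$c\,\langle g_k,x_k-z\rangle\le\|x_k-z\|^2-\|x_{k+1}-z\|^2+Cr_k^2+C\tau r_k\|x_k-z\|. \tag{7}$$

**Proof.** The step is bounded below as in [3]. By (2) and (3), both tests are passed when $t\le\lambda\varepsilon_k$. Hence either $\lambda_k=\lambda$ or $\lambda_k>\lambda^2\varepsilon_k$, and so
$$\varepsilon_0\le\varepsilon_k\le\max\{\varepsilon_0,1/\lambda\},\qquad \lambda_k\ge\min\{\lambda,\lambda^2\varepsilon_0\}.$$
In either version (5) holds at $t=\lambda_k$, so $\|s_k\|^2\le C(f_k-f_{k+1})$. Now (6) follows from
$$\lambda_k\sigma\delta_k\le-\lambda_k\langle g_k,s_k\rangle\le f_k-f_{k+1}+\lambda_k^2\|s_k\|^2 .$$

Let $x_k+\bar s$ be the exact minimizer in Step 0. Strong convexity of the subproblem gives $\varepsilon_k\|\bar s\|^2\le\delta_k$ and $\varepsilon_k\|s_k-\bar s\|^2\le\tau^2\delta_k$. Thus $\|s_k\|\le Cr_k$ and $\|s_k-\bar s\|\le C\tau r_k$. The optimality condition $\langle g_k+2\varepsilon_k\bar s,z-x_k-\bar s\rangle\ge0$ gives
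$$2\varepsilon_k\langle\bar s,z-x_k\rangle\ge\langle g_k,x_k-z\rangle-\delta_k .$$
Expanding $\|x_k+\lambda_ks_k-z\|^2$, we obtain (7). ■

The next lemma uses the familiar device of inscribing a ball in a sublevel set (cf. [5, 11]).

**Lemma 2.** *If $f$ is pseudoconvex,* (2) *holds, and $\Delta=f(x)-f(z)>0$, then*
$$\langle g(x),x-z\rangle\ge\frac{\|g(x)\|\,\Delta}{\sqrt{\|g(z)\|^2+4\varkappa\Delta}}. \tag{8}$$

**Proof.** The positive root $\varrho$ of $\|g(z)\|\varrho+\varkappa\varrho^2=\Delta$ is at least $\Delta/\sqrt{\|g(z)\|^2+4\varkappa\Delta}$. If $\|y-z\|<\varrho$, then $f(y)<f(x)$ by (2), and therefore $\langle g(x),y-x\rangle<0$. Take the supremum over these $y$. ■

**Convergence Theorem 1.** *Suppose*

1) *$f$ is pseudoconvex and satisfies Condition A on $\mathbb R^n$;*

2) *$\|x_j-x_k\|\le\eta$ and $\|g_k\|\le\gamma$ for all $j,k\le N$.*

*Then*
$$r_N^*\le C(\varkappa\eta+\gamma)\big(N^{-3/4}+\tau N^{-1/2}\big). \tag{9}$$

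**Proof.** Let $\varkappa=1$, $r=r_N^*$, and $m=\lfloor N/4\rfloor$. Since $r\le\gamma$, we may assume $m\ge1$, and also $r>0$. By (6), any $m$ consecutive steps among the first $N$ decrease $f$ by at least $E=cmr^2$.

Let $a\ge0$ and $a+2m\le j\le N$. Apply (7) and (8) with $z=x_j$, and sum over $a\le k<a+m$. The right side of (8) increases with $\Delta$, and $\sum r_k^2\le C(f_a-f_j)$ by (6). Hence
$$\frac{E}{\sqrt{\|g_j\|^2+4E}}\sum_{k=a}^{a+m-1}\|g_k\|\le C\Big(\eta^2+f_a-f_j+\tau\eta\sum_{k=a}^{a+m-1}r_k\Big). \tag{10}$$
Moreover, by (2),
$$E\le f_a-f_j\le\|g_j\|\eta+\eta^2. \tag{11}$$

I. Suppose $\|g_j\|^2\le E$ for some $j\in[2m,4m]$, and take $a=0$. Then (11) gives $f_0-f_j\le\eta\sqrt{f_0-f_j}+\eta^2$, so $f_0-f_j\le3\eta^2$. Since $\|g_k\|\ge r_k$, inequality (10) yields
$$\big(\sqrt{E/5}-C\tau\eta\big)\sum_{k<m}r_k\le C\eta^2 .$$
Consequently either $\sqrt E\le C\tau\eta$ or $mr\sqrt E\le C\eta^2$. These give $r\le C\tau\eta m^{-1/2}$ and $r\le C\eta m^{-3/4}$, respectively.

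II. Otherwise $E<\|g_k\|^2\le\gamma^2$ for all $k\in[2m,4m]$. Take $a=2m$, $j=4m$, and put $\Gamma=\eta+\gamma$. By (11), $f_a-f_j\le\Gamma^2$. By (6), the last sum in (10) is then at most $C\Gamma\sqrt m$. Thus $mE^{3/2}\le C\Gamma^3(1+\tau\sqrt m)$, and
$$r^3\le C\Gamma^3\big(m^{-5/2}+\tau m^{-2}\big)\le C\Gamma^3\big(m^{-3/4}+\tau m^{-1/2}\big)^3 .\qquad■$$

When the constraint is inactive at a solution and $\sigma=1$, no boundedness assumption is needed.

**Convergence Theorem 2.** *Suppose*

1) *$f$ is pseudoconvex and satisfies Condition A on $\mathbb R^n$;*

2) *$\sigma=1$, and $g(x^*)=0$ for some $x^*\in D$.*

*Then*
$$\sum_{k\ge0}\sqrt{k+1}\,(r_k^*)^2\le C\varkappa^2\|x_0-x^*\|^2. \tag{12}$$
*In particular, $r_N^*\le C\varkappa\|x_0-x^*\|N^{-3/4}$.*

**Proof.** Let $\varkappa=1$ and $R=\|x_0-x^*\|$. The point $x^*$ minimizes $f$ on $\mathbb R^n$. By (6) and (2),
$$c\sum_{i\ge k}r_i^2\le f_k-f(x^*)\le R^2 .$$
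By (8), $\langle g_k,x_k-x^*\rangle\ge\frac12r_k\sqrt{f_k-f(x^*)}$. Summing (7) therefore gives
$$CR^2\ge\s\!\!\sum_{k\ge0}r_k\Big(\sum_{i=k}^{2k}r_i^2\Big)^{1/2}\ge\sum_{k\ge0}\sqrt{k+1}\,(r_{2k}^*)^2 .$$
This implies (12), because $r_{2k+1}^*\le r_{2k}^*$. ■

To show that (9) and (12) cannot be improved, we need smooth pseudoconvex functions with a prescribed trajectory. For smooth convex functions such interpolation problems are solved in [1, 14]. Those methods do not carry over directly, since sums and Moreau envelopes of pseudoconvex functions need not be pseudoconvex. The next theorem says that, under two additional conditions, the necessary inequality (8) is sufficient up to a constant independent of the dimension.

**Interpolation Theorem.** *For every $M\ge1$ there is a number $L=L(M)$ with the following property. Let $(x_k,f_k,g_k)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$, $0\le k\le m$, where $m\ge1$, $f_0>\dots>f_m$, $g_m=0$, and $g_k\ne0$ for $k<m$. Suppose that for all $j<k$, with $\Delta=f_j-f_k$,*

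1) $(\|g_j\|+\|g_k\|)\,\|g_j-g_k\|\le M\Delta$;

2) $\langle g_j,x_j-x_k\rangle\ge\|g_j\|\Delta\big/\sqrt{\|g_k\|^2+M\Delta}$;

3) $\langle g_k,x_j-x_k\rangle\le\min\{\Delta,\ M\|g_k\|\sqrt\Delta\}$.

*Then there is a pseudoconvex function $f$ on $\mathbb R^n$ with $L$-Lipschitz gradient such that $f(x_k)=f_k$ and $g(x_k)=g_k$ for all $k$.*

**Proof.** In this proof all constants depend only on $M$. For $k<m$ put $\gamma_k=\|g_k\|$ and $u_k=g_k/\gamma_k$. Put also $\gamma_m=\gamma_{m-1}$ and $u_m=0$.

I. *Reduction to one inequality.* For a number $0<\mu\le1/(4M^2)$, to be fixed later, let
$$z_k=x_k-\mu g_k,\qquad\varphi_k=f_k-\tfrac\mu2\|g_k\|^2 .$$
By 1), $\big|\|g_j\|^2-\|g_k\|^2\big|\le M|f_j-f_k|$. Hence $\varphi_j-\varphi_k$ differs from $f_j-f_k$ by at most $|f_j-f_k|/8$, and for all $j,k$
$$|\gamma_j^2-\gamma_k^2|\le2M|\varphi_j-\varphi_k|. \tag{13}$$

Fix $j<m$ and any $k$, and write
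$$y=\frac{f_j-f_k}{\gamma_j^2},\qquad\zeta=\frac{\langle g_j,x_j-x_k\rangle}{\gamma_j^2},\qquad e=\frac{\|g_j-g_k\|}{\gamma_j}.$$
Let $y'$ and $\zeta'$ be the first two expressions with $\varphi,z$ in place of $f,x$. Then
$$|y'-y|\le|y|/8,\qquad|\zeta'-\zeta|\le\mu e,\qquad\zeta'-y'=\zeta-y-\mu e^2/2 .$$
Put $\omega(y)=\min\{|y|,\sqrt{|y|}\}$. Condition 1) gives $e\le M\omega(y)$. For $y\ge0$, conditions 1) and 2) give
$$\zeta\ge y/\sqrt{1+2My}\ge\max\{y-My^2,\ \omega(y)/(2M)\}.$$
For $y\le0$, condition 3) gives $\zeta\ge\max\{y,-M\omega(y)\}$. Together these estimates yield $\zeta'\ge B_0(y')$, where
$$B_0(y)=\begin{cases}\max\{y-5My^2,\ \omega(y)/(5M)\},&y\ge0,\\ \max\{y-5My^2,\ -5M\omega(y)\},&y\le0.\end{cases}$$

The function $B_0$ is continuous and has the sign of $y$. It equals $y-5My^2$ near zero and is a constant multiple of $\sqrt{|y|}$ near each of $\pm\infty$. We can therefore fix a $C^\infty$ function $B\le B_0$, with $B'>0$ everywhere, that coincides with $B_0$ near zero and equals $\pm c_\pm\sqrt{|y|}$ near $\pm\infty$. Here $c_+>0$ is taken small and $c_-$ large. Then $B(0)=0$, $B'(0)=1$, and
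$$\langle u_j,z_j-z_k\rangle\ge\gamma_jB\big((\varphi_j-\varphi_k)/\gamma_j^2\big)\quad\forall j,k. \tag{14}$$
For $j=m$ this holds because the left side is zero and the right side is nonpositive.

II. *A function of the weights and the level.* Let $\Pi$ be the simplex of probability vectors $p=(p_0,\dots,p_m)$. We shall replace the average $\sum_jp_j\gamma_jB((\varphi_j-v)/\gamma_j^2)$ by a minorant that is concave in $p$ and whose inverse in $v$ has a bounded second derivative. The average itself can lack the second property, because a rapidly changing term may carry a small weight. An auxiliary variable $t$ will smooth such terms.

Fix a $C^\infty$ function $P\ge0$ that vanishes near zero and equals $|y|^{1/4}$ for $|y|\ge1/(4M)$. With $d=\sqrt{t^2+a^2}$, define
$$q(w,t,a)=d^2B(w/d^4)-\vartheta\,t\,d\,P(w/d^4)+Ht^2 .$$
For $w\ne0$ and small $d$ we have $d^2B(w/d^4)=\pm c_\pm\sqrt{|w|}$ and $dP(w/d^4)=|w|^{1/4}$. Thus $q$ extends smoothly to $\mathbb R^3\setminus\{0\}$. It is homogeneous in the sense that
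$$q(\varrho^4w,\varrho t,\varrho a)=\varrho^2q(w,t,a),\qquad\varrho>0 .$$

Let $\Lambda=|w|^{1/4}+|t|+|a|$. The $w$-derivative of the first term of $q$ is positive on the compact set $\{\Lambda=1\}$. Choose $\vartheta>0$ small and then $H$ large. By homogeneity, the partial derivatives satisfy
$$q_w\ge c\Lambda^{-2},\qquad|q_{ww}|\le C\Lambda^{-6},\qquad|q_{wt}|\le C\Lambda^{-3},\qquad1\le q_{tt}\le C. \tag{15}$$
Put $a_j=\sqrt{\gamma_j}>0$ and
$$\Phi(p,v)=\min_{t\in\mathbb R}\sum_jp_j\,q(\varphi_j-v,t,a_j).$$
This is a minimum of linear functions of $p$, so it is concave in $p$. By (15), the minimizer $t$ is unique and depends smoothly on $(p,v)$. We claim that
$$\Phi_v<0,\qquad|\Phi_{vv}|\le K|\Phi_v|^3, \tag{16}$$
with a constant $K$ that depends only on $M$, and in particular not on $\mu$.

Write $w_j=\varphi_j-v$ and $P_j=a_jP(w_j/a_j^4)$. The first term of $q$ is even in $t$, so the sum being minimized has derivative $-\vartheta\sum p_jP_j$ at $t=0$. Since $q_{tt}\le C$, the minimizer satisfies
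$$t\ge c\sum_jp_jP_j\ge0. \tag{17}$$
Let $\Lambda_j=|w_j|^{1/4}+t+a_j$, and let $\Lambda_i$ be the smallest of these numbers.

If $|w_j|\ge a_j^4/(4M)$, then $P_j=|w_j|^{1/4}$ and $\Lambda_j\le CP_j+t$. If $|w_j|<a_j^4/(4M)$, then (13) gives
$$a_j^4\le a_i^4+2M|w_i|+2M|w_j|\le a_i^4+2M|w_i|+a_j^4/2,$$
and so $\Lambda_j\le C\Lambda_i$. Using (17) and $t\le\Lambda_i$, we conclude that $\sum p_j\Lambda_j\le C\Lambda_i$.

Jensen's inequality and (15) now give
$$-\Phi_v=\sum p_jq_w\ge c\Big(\sum p_j\Lambda_j\Big)^{-2}\ge c\Lambda_i^{-2},$$
$$|\Phi_{vv}|=\bigg|\sum p_jq_{ww}-\frac{\big(\sum p_jq_{wt}\big)^2}{\sum p_jq_{tt}}\bigg|\le C\Lambda_i^{-6},$$
where the $j$th summands are evaluated at $(w_j,t,a_j)$. This proves (16).

By (16), $\Phi_v^{-2}$ is Lipschitz in $v$. Hence the integral of $|\Phi_v|$ diverges at both ends of the line, and $\Phi(p,\cdot)$ is a decreasing diffeomorphism of $\mathbb R$. The second derivative of its inverse is at most $K$ in absolute value.

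III. *Monotone functions of linear forms.* Define $\psi(p,z)$ by
$$\Phi(p,\psi(p,z))=\sum_jp_j\langle u_j,z_j-z\rangle .$$
The function $\psi$ is continuous. Let $u^p=\sum p_ju_j$, so that $\|u^p\|\le1$. Then $\psi(p,z)$ is an increasing function of $\langle u^p,z\rangle$, and its $z$-gradient $u^p/|\Phi_v|$ is $K$-Lipschitz in $z$.

The inequality $\psi(p,z)\ge v$ is equivalent to $\Phi(p,v)\ge\sum p_j\langle u_j,z_j-z\rangle$, which defines a convex set of vectors $p$. Thus $\psi$ is quasiconcave in $p$.

Taking $t=0$ in the definition of $\Phi$ and using (14), we find
$$\psi(p,z_k)\le\varphi_k\quad\forall p\in\Pi. \tag{18}$$
Let $p^k$ be the $k$th vertex of $\Pi$. Since $q(0,t,a_k)=Ht^2$, we have $\Phi(p^k,\varphi_k)=0$ and $\Phi_v(p^k,\varphi_k)=-1/\gamma_k$. Therefore
$$\psi(p^k,z_k)=\varphi_k,\qquad\nabla_z\psi(p^k,z_k)=g_k. \tag{19}$$

IV. *Smoothing.* Fix $\mu=\min\{1/(4M^2),1/(2K)\}$. As in the regularization of Lasry and Lions [7], we take the Moreau envelope of a semiconvex function:
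$$f(x)=\min_z\max_{p\in\Pi}\Big(\psi(p,z)+\frac{\|x-z\|^2}{2\mu}\Big). \tag{20}$$
The function $\Theta(z)=\max_p\psi(p,z)+\|z\|^2/(2\mu)$ is strongly convex with modulus $1/(2\mu)$. In terms of its convex conjugate, $f(x)=\|x\|^2/(2\mu)-\Theta^*(x/\mu)$. Consequently $g(x)=(x-z(x))/\mu$, where $z(x)$ is the minimizer in (20), and $g$ is Lipschitz with constant $L=3/\mu$.

For each $p$, the expression in parentheses in (20) is strongly convex in $z$. By (18) and (19), when $x=x_k$ it has a saddle point at $(p^k,z_k)$. Hence $f(x_k)=f_k$ and $g(x_k)=g_k$.

It remains to prove pseudoconvexity. Sion's theorem [13] states that $\inf_z\max_p=\max_p\inf_z$ for a continuous function that is quasiconvex in $z$ on a convex set and quasiconcave in $p$ on a convex compact set. Thus $f=\max_pF_p$, where
$$F_p(x)=\min_s\big(\psi(p,x+s)+\|s\|^2/(2\mu)\big).$$
Each $F_p$ is a differentiable nondecreasing function of $\langle u^p,x\rangle$. Its gradient equals $\nabla_z\psi$ at the minimizing point, and so is a positive multiple of $u^p$.

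Given $x$, choose $p$ with $f(x)=F_p(x)$. Since $f\ge F_p$, we have $g(x)=\nabla F_p(x)$. If $\langle g(x),y-x\rangle\ge0$, then $\langle u^p,y\rangle\ge\langle u^p,x\rangle$, and
$$f(y)\ge F_p(y)\ge F_p(x)=f(x).\qquad■$$

We next construct the trajectories. They are modelled on the screw lines in Hilbert space studied in [10]. Let
$$d\nu=\pi^{-1/2}\xi^{-1/2}e^{-\xi}\,d\xi,\qquad\xi>0 .$$
This probability measure has first two moments $1/2$ and $3/4$. Regard the complex space $L^2(\nu)$ as a real Hilbert space, and let $u(t)$ be the unit vector $\xi\mapsto e^{\mathrm it\xi}$. Then $\langle u(t),u(s)\rangle=\rho(t-s)$, where
$$\rho(t)=\operatorname{Re}(1-\mathrm it)^{-1/2}=\bigg(\frac{1+\sqrt{1+t^2}}{2(1+t^2)}\bigg)^{1/2}.$$
The function $\rho$ decreases for $t>0$, and
$$(1+2t)^{-1/2}\le\rho(t)\le\min\{1,t^{-1/2}\},\qquad\|u(t)-u(s)\|\le|t-s|. \tag{21}$$
Only finitely many vectors will be used, and we identify their span with $\mathbb R^n$.

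**Lemma 3.** *Suppose*

1) *$h_0,\dots,h_{N-1}>0$, $h_N=1$, and $t_k=\sum_{i<k}h_i$;*

2) *$b_0\ge\dots\ge b_N>b_{N+1}=0$, and $b_k^2-b_{k+1}^2\le h_kb_k^2$ for $k\le N$.*

*Then the data*
$$g_k=b_ku(t_k),\qquad x_k=\sum_{i=k}^Nh_ig_i,\qquad f_k=\sum_{i=k}^Nh_ib_i^2,\qquad0\le k\le N+1, \tag{22}$$
*satisfy the hypotheses of the Interpolation Theorem with $M=6$. If $b_0=\dots=b_N=1$, then*
$$\|x_k\|^2\le\sum_{i\le N}h_i^2+4t_{N+1}^{3/2}. \tag{23}$$

**Proof.** Let $j<k$ and $\Delta=f_j-f_k$. We have $b_j^2-b_k^2\le\Delta$, and $b_i^2(t_i-t_j)\le\Delta$ for $j\le i\le k$. Put $d=\|u(t_j)-u(t_k)\|\le\min\{2,t_k-t_j\}$. The first hypothesis follows from
$$(b_j+b_k)\|g_j-g_k\|\le(b_j^2-b_k^2)+(b_j-b_k)b_kd+2b_k^2d\le4\Delta .$$
The second follows from (21):
$$\langle u(t_j),x_j-x_k\rangle\ge\sum_{i=j}^{k-1}\frac{h_ib_i^2}{\sqrt{b_i^2+2b_i^2(t_i-t_j)}}\ge\frac{\Delta}{\sqrt{b_j^2+2\Delta}}\ge\frac{\Delta}{\sqrt{b_k^2+3\Delta}}. \tag{24}$$

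For the third, note first that $\langle g_k,x_j-x_k\rangle\le b_k\sum_{i=j}^{k-1}h_ib_i\le\Delta$. Next, $b_i$ is nonincreasing and $\rho(t_k-t_i)$ is increasing in $i$. Chebyshev's sum inequality with weights $h_i$, followed by the Cauchy–Schwarz inequality, gives
$$\langle u(t_k),x_j-x_k\rangle\le\sqrt{\frac{\Delta}{t_k-t_j}}\,\sum_{i=j}^{k-1}h_i\rho(t_k-t_i)\le\sqrt{\frac{\Delta}{t_k-t_j}}\int_0^{t_k-t_j}\frac{dt}{\sqrt t}=2\sqrt\Delta. \tag{25}$$

Finally, if $b_0=\dots=b_N=1$, then $\|x_k\|^2=\sum_{i=k}^N\big(h_i^2+2h_i\langle g_i,x_k-x_i\rangle\big)$, and (23) follows from (25). ■

From now on $L=L(6)$ is an absolute constant, and
$$h=\min\Big\{1,\frac{\lambda\varkappa}{L\varepsilon_0}\Big\},\qquad\beta=\frac{2\varepsilon_0h}{\lambda}.$$
Then $c\le h\le1$ and $c\varkappa\le\beta\le2\varkappa/L$. If $f$ is an interpolating function for $M=6$, then $\beta f$ is pseudoconvex and has a $2\varkappa$-Lipschitz gradient.

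**Lemma 4.** *Suppose*

1) *$f$ interpolates the data $(x_k,f_k,g_k)$, $k\le N$;*

2) *for $k<N$, the vectors $v_k=(x_k-x_{k+1})/h$ satisfy $\|v_k-g_k\|\le\tau\|g_k\|$ and $f_k-f_{k+1}=h\langle g_k,v_k\rangle$;*

3) *for $k\le N$, the set $D$ contains the ball of radius $2h\|g_k\|/\lambda$ about $x_k$.*

*Then $x_0,\dots,x_N$ is a run of every version of the Algorithm for the function $\beta f$, and $r_k=\beta\|g_k\|$.*

**Proof.** If $\varepsilon_k=\varepsilon_0$, the exact step is $\bar s=-hg_k/\lambda$, and $\delta_k=\varepsilon_0\|\bar s\|^2$. Take $s_k=-hv_k/\lambda$. The left side of (3) for $\beta f$ equals $\varepsilon_0\|s_k-\bar s\|^2-\delta_k\le-\sigma\delta_k$.

We have $x_k+\lambda s_k=x_{k+1}$, and $\beta f$ decreases by exactly $-\lambda\langle\beta g_k,s_k\rangle$. Both tests therefore accept $t=\lambda$, and $\varepsilon_{k+1}=\varepsilon_0$. ■

**Sharpness Theorem 1.** *Let the parameters of the Algorithm and the numbers $\varkappa,\eta>0$, $N\ge1$ be given. There exist*

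1) *a ball $D\subset\mathbb R^n$ of diameter $\eta$, with $n\le2N+2$;*

2) *a pseudoconvex function on $\mathbb R^n$ whose gradient is $2\varkappa$-Lipschitz and vanishes at the center of $D$, so that $\|g(x)\|\le\varkappa\eta$ on $D$;*

3) *a run of the Algorithm for which*
$$r_N^*\ge c\varkappa\eta\big(N^{-3/4}+\tau N^{-1/2}\big).$$

**Proof.** Replacing $f(x)$ by $\varrho^2f(x/\varrho)$ and $D$ by $\varrho D$ multiplies $\eta$ and all residuals by $\varrho$. It is therefore enough to estimate $r_N^*/\eta$. It is also enough to give one example for each of the two terms.

I. Take the data (22) with $b_0=\dots=b_N=1$ and $h_k=h$ for $k<N$. By (23), Lemma 4 applies to a ball about the origin of diameter $CN^{3/4}$. It gives $r_N^*=\beta\ge c\varkappa$.

II. Let $\tau>0$. We deform the data of part I so that the trajectory shrinks while the scalar products between gradients and points stay the same. Put
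$$T=hN+1,\qquad Z=\frac{\sqrt{\pi T}}{\tau^2}\ge1,\qquad S(\xi)=\min\{1,\ Z(\xi+1/T)\}^{1/2}.$$
Regard $S$ as a multiplication operator in $L^2(\nu)$. Let $\tilde x_k=Sx_k$ and $\tilde g_k=S^{-1}g_k$, and keep the values $f_k$. We shall use the estimate
$$\int\frac{d\nu}{\xi+1/T}\le\sqrt{\pi T}. \tag{26}$$

For $k\le N$ the norms $\|\tilde g_k\|$ have a common value $G$, and $1\le G^2\le1+\tau^2\le2$ by (26). For $j<k\le N$,
$$\|\tilde g_j-\tilde g_k\|^2\le\Delta^2\int\xi^2\Big(1+\frac1{Z\xi}\Big)d\nu\le2\Delta^2,$$
while $\Delta\ge1$ when $k=N+1$. Hence hypothesis 1) of the Interpolation Theorem holds with $M=6$. By (24),
$$\langle\tilde g_j,\tilde x_j-\tilde x_k\rangle\ge\frac{G\Delta}{\sqrt{G^2b_k^2+3G^2\Delta}}\ge\frac{\|\tilde g_j\|\Delta}{\sqrt{\|\tilde g_k\|^2+6\Delta}},$$
which is hypothesis 2). Hypothesis 3) is preserved because $G\ge1$.

In Lemma 4 we now have $v_k=Sg_k$. Thus $\langle\tilde g_k,v_k\rangle=1$, and (26) gives
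$$\|v_k-\tilde g_k\|^2=\int(S^{-1}-S)^2d\nu\le\int_{\{S<1\}}S^{-2}d\nu\le\tau^2\le\tau^2G^2 .$$

It remains to estimate $\tilde x_k=SY+Sg_N$, where $Y(\xi)=h\sum_{l=k}^{N-1}e^{\mathrm ilh\xi}$. For $\xi\le1$ we have $|Y|\le\min\{T,\pi/\xi\}\le C/(\xi+1/T)$. By (26),
$$\int_0^1S^2|Y|^2d\nu\le CZ\sqrt{\pi T}\le CT/\tau^2 .$$
The function $|Y|^2$ has period $2\pi/h\ge2\pi$, and its Lebesgue integral over a period is at most $2\pi T$. For $\xi\ge1$ the density of $\nu$ is at most $e^{-\xi}$, and $S\le1$. Summing over periods gives $\int_1^\infty S^2|Y|^2d\nu\le CT$.

Consequently $\|\tilde x_k\|\le C\sqrt N/\tau$. Lemma 4 applies to a ball about the origin of diameter $C\sqrt N/\tau$, and gives $r_N^*\ge\beta\ge c\varkappa$. ■

The next theorem is a converse to Convergence Theorem 2. Up to a constant, (12) is the only restriction on how slowly the best residual can decrease.

**Sharpness Theorem 2.** *Let $\sigma=1$, and let $a_0\ge a_1\ge\dots\ge a_N>0$ be arbitrary. There exist a pseudoconvex function on $D=\mathbb R^n$, $n\le N+1$, with $2\varkappa$-Lipschitz gradient, a minimizer $x^*$, and a point $x_0$ such that*
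$$r_k^*\ge a_k\quad(0\le k\le N),\qquad\varkappa^2\|x_0-x^*\|^2\le C\sum_{k=0}^N\sqrt{k+1}\,a_k^2 .$$

**Proof.** Put $b_0=a_0/\beta$. For $k<N$ put $h_k=h$ and $b_{k+1}^2=\max\{a_{k+1}^2/\beta^2,\ b_k^2/(1+h)\}$. Lemmas 3 and 4 give a function with $x^*=0$ and $r_k^*=\beta b_k\ge a_k$. Since $\beta^2b_k^2\le\sum_{i\le k}a_i^2(1+h)^{i-k}$, we have
$$\varkappa^2\sum_k\sqrt{k+1}\,b_k^2\le C\sum_k\sqrt{k+1}\,a_k^2 .$$

By (21), $\|x_0\|^2\le C\sum_{i\le j}b_ib_j(j-i+1)^{-1/2}$. Let $w_{ij}=((i+1)/(j+1))^{3/4}$ and use $2b_ib_j\le w_{ij}b_i^2+w_{ij}^{-1}b_j^2$. Splitting each of the following sums at $j=2i$ shows that
$$\sum_{j\ge i}\frac{w_{ij}}{\sqrt{j-i+1}}\le C\sqrt{i+1},\qquad\sum_{i\le j}\frac{w_{ij}^{-1}}{\sqrt{j-i+1}}\le C\sqrt{j+1}.$$
Hence $\|x_0\|^2\le C\sum_k\sqrt{k+1}\,b_k^2$. ■

**Remark 1.** For $D=\mathbb R^n$, $\sigma=1$, and $\varepsilon_0\ge\varkappa$, the Algorithm is gradient descent with the constant step $\lambda/(2\varepsilon_0)$. Other ways of regulating a bounded step do not improve the exponent $3/4$.

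Indeed, let $x_{k+1}=x_k-\alpha_kg_k$ in $\mathbb R^{N+1}$, where $\alpha_k\in(0,\bar\alpha/\varkappa]$ is any deterministic function of the values and gradients at $x_0,\dots,x_k$. Put $\beta=2\varkappa/L$ and $h_k=\beta\alpha_k$. At $x_k$, return the value $-\beta t_k$ and the gradient $\beta u(t_k)$, embedding these vectors isometrically in $\mathbb R^{N+1}$ one at a time. Each answer depends only on earlier steps. By Lemma 3, after a translation and the addition of a constant, all the answers come from a pseudoconvex function with $2\varkappa$-Lipschitz gradient. By (23),
$$\min_{k\le N}\|g_k\|\ge c(\bar\alpha)\,\varkappa\|x_0-x^*\|N^{-3/4}.$$

**Remark 2.** Exact minimization along the antigradient can be worse than the regulated step. Let $e_0,\dots,e_{N+2}$ be orthonormal, and for $0\le k\le N$ put
$$x_k=e_k+e_{k+1},\qquad f_k=2-k/N,\qquad g_k=(e_k-e_{k+2})/\sqrt{2N}.$$
Append the triple $(0,0,0)$. For $j<k$ we have $1/N\le\Delta\le2$, $\langle g_j,x_j-x_k\rangle\ge\|g_j\|/\sqrt2$, and $\langle g_k,x_j-x_k\rangle\le0$. The Interpolation Theorem therefore applies with $M=6$.

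The vector $x_k-x_{k+1}$ is a positive multiple of $g_k$, and $\langle g_{k+1},g_k\rangle=0$. By pseudoconvexity, $x_{k+1}$ is a minimizer of $f$ on the ray from $x_k$ in the direction $-g_k$. This run of steepest descent stays at distance $\sqrt2$ from the minimizer $0$, while $\|g_k\|=N^{-1/2}$ for all $k\le N$.

Finally, these lower bounds concern the methods described, and not all first-order methods. For $D=\mathbb R^n$, a Lipschitz gradient, and known $R\ge\|x_0-x^*\|$, the normalized gradient method, which need not be monotone, finds a point with $f-f(x^*)=O(\varkappa R^2/N)$ [5]. By (6), a further $N$ steps of the Algorithm then give a residual $O(\varkappa R/N)$. We do not know whether a predetermined sequence of unbounded steps can improve on $N^{-3/4}$.

**Literature Cited**

1. D. Azagra and C. Mudarra, "Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$," *Proc. London Math. Soc.*, **114**, 133–158 (2017).
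2. C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM J. Optim.*, **20**, 2833–2852 (2010).
3. Z. R. Gabidullina, "Relaxation methods with step regulation for solving constrained optimization problems," *J. Math. Sci.*, **73**, No. 5, 538–543 (1995).
4. C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," arXiv:1908.01089 (2019).
5. E. Hazan, K. Y. Levy, and S. Shalev-Shwartz, "Beyond convexity: stochastic quasi-convex optimization," arXiv:1507.02030 (2015).
6. K. C. Kiwiel and K. Murty, "Convergence of the steepest descent method for minimizing quasiconvex functions," *J. Opt. Th. Appl.*, **89**, 221–226 (1996).
7. J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, **55**, 257–266 (1986).
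8. P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, **38**, 211–227 (1991).
9. Yu. Nesterov, "How to make the gradients small," *Optima*, No. 88, 10–11 (2012).
10. J. von Neumann and I. J. Schoenberg, "Fourier integrals and metric geometry," *Trans. Amer. Math. Soc.*, **50**, 226–251 (1941).
11. F. Plastria, "Lower subdifferentiable functions and their minimization by cutting planes," *J. Opt. Th. Appl.*, **46**, No. 1, 37–53 (1985).
12. T. Rotaru, F. Glineur, and P. Patrinos, "Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions," arXiv:2406.17506 (2024).
13. M. Sion, "On general minimax theorems," *Pacific J. Math.*, **8**, 171–176 (1958).
14. A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, **161**, 307–345 (2017).
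15. P. Vernimmen and F. Glineur, "Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions," arXiv:2506.17145 (2025).
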